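# The Limits of Efficient Error Correction with Fixed Support and Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $f\in\mathbf R^n$ is to be recovered from $y=Af+e$, where $A$ is an $m\times n$ Gaussian matrix. The support and signs of $e$ are fixed but unknown, and its magnitudes may depend on $A$. Wang, Xu and Tang showed that, when $m/n$ is large, $l_p$-minimization with $p<1$ is worse than $l_1$-minimization in this setting. We ask whether any decoder is better. For every error fraction we give a polynomial-time decoder that works at rates strictly beyond the Donoho–Tanner threshold of $l_1$-minimization. As $m/n$ grows, $l_1$-minimization needs about $\sqrt{\pi mn/2}$ uncorrupted measurements, and we show that about $\sqrt{mn/\ln 2}$ suffice for exhaustive search. Finally, assuming the low-degree conjecture for an explicit single-index model, we prove by a reduction that no polynomial-time decoder improves the constant $\sqrt{\pi/2}$ when $m/n$ is large and $m\le n^{3-\Omega(1)}$.

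## I. Introduction

Let $A$ be an $m\times n$ matrix with i.i.d. $N(0,1)$ entries and rows $a_i$. A decoder receives $A$ and $y=Af+e$ and must return $f$. The standard decoder is $l_1$-minimization [1],
$$\min_{x\in\mathbf R^n}\|y-Ax\|_1. \tag{1}$$
When $m/n$ is large, (1) corrects any fraction of arbitrary errors below $0.239$ [2]. Wang, Xu and Tang [3], [4] showed that $l_p$-minimization raises this fraction towards $1/2$ as $p\to0$. They also found that the comparison is reversed once the support and signs of $e$ are fixed. The threshold is then $2/3$ for every $p<1$, and it is $1$ for $p=1$. This raises the question whether (1) is the best decoder for errors with fixed support and signs.

We use the model of [3]. A *pattern* is a vector $s\in\{0,\pm1\}^m$, fixed independently of $A$ and unknown to the decoder. An error $e$ *conforms* to $s$ if $e_i=0$ whenever $s_i=0$, and $s_ie_i\ge0$ for all $i$. A decoder *corrects* $s$ on $A$ if it returns $f$ for every $f$ and every conforming $e$. The magnitudes may therefore be chosen by an adversary who has seen $A$.

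The performance of (1) in this model is given by the weak threshold of Donoho and Tanner [5]–[7]. Let $g\sim N(0,1)$. For $\rho\in(0,1)$, define $\tau>0$ and $R_1(\rho)$ by
$$\rho\tau=(1-\rho)E(|g|-\tau)_+,\qquad R_1(\rho)=(1-\rho)\Pr[|g|\le\tau]. \tag{2}$$
With high probability, (1) corrects a pattern with $\rho m$ nonzero entries if the limiting rate $n/m$ is below $R_1(\rho)$, and fails if it is above. As $\rho\to1$ we have $R_1(\rho)\sim\frac2\pi(1-\rho)^2$. So at low rate (1) needs about $\sqrt{\pi/2}\,\sqrt{mn}$ uncorrupted measurements.

The efficient improvements on this threshold that we know of restrict the magnitudes. Reweighted $l_1$-minimization [8] and message passing [9] are analyzed for magnitudes drawn independently of the matrix. Compton and Schramm [10] show that, when the errors are independent noise, roughly $n^{3/4}m^{1/4}$ uncorrupted measurements suffice in polynomial time, although convex M-estimators need order $\sqrt{mn}$. Statistical-query lower bounds for other models of corrupted responses appear in [10]–[12]. These results do not decide whether an efficient decoder can beat (1) in the model of [3].

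We give three results.

1. Exhaustive search beats (1) by a constant factor at low rate. It needs only $c\sqrt{mn}$ uncorrupted measurements, for any $c>1/\sqrt{\ln2}=1.201\ldots$, compared with $\sqrt{\pi/2}=1.253\ldots$ (Theorem 2).
2. For every $\rho\in(0,1)$, a polynomial-time decoder corrects $\rho m$ errors at a rate strictly larger than $R_1(\rho)$ (Theorem 3).
3. At low rate, any decoder that works with some $c<\sqrt{\pi/2}$ solves a testing problem for which we prove a low-degree lower bound (Theorem 4 and Proposition 1). If that problem is as hard as the bound predicts, then $\sqrt{\pi/2}$ is the sharp constant for efficient decoding (Corollary 1).

Only Corollary 1 is conditional.

The positive results use Gordon's comparison inequality [13], in the manner of [6] and [14]. Our pairwise test is related to regression depth [15] and to tournament estimators [16]. Extracting a direction from the rows with small residuals resembles the null vector method of phase retrieval [17], and a linear term was added to an $l_1$ objective to encode prior information in [18]. The lower bound uses moment matching [19] and the single-index framework of [20]. The main new step there is to hide $f$ while keeping the pattern independent of the matrix.

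Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\varphi$ is the standard normal density, and $h_j$ is the normalized Hermite polynomial of degree $j$.

## II. Recovery by Exhaustive Search

In this section and the next, $T$ is the support of $s$. All quantities that our decoders compute are unchanged when a pair $(a_i,y_i)$ is negated, so we assume $s_i=1$ on $T$.

Let $\psi$ be an odd function that is nonnegative on $[0,\infty)$. For $x\ne x'$, put $r=y-Ax$ and $Z=A(x-x')/\|x-x'\|$, and define
$$\Psi(x,x')=\sum_{i:r_i\ne0}\operatorname{sgn}(r_i)\psi(Z_i)+\sum_{i:r_i=0}|\psi(Z_i)|.$$
We say that $x$ *beats* $x'$ if $\Psi(x,x')>0$. The *$\psi$-tournament* on a finite set returns a member that beats all the others, if there is one. Define also
$$J_\psi(Z)=\sum_{i\in T}\psi(Z_i)+\sum_{i\in T^c}|\psi(Z_i)|,$$
and write $J$ for $J_\psi$ when $\psi(t)=t$. For every conforming $e$ and every $Z$,
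$$\|e+Z\|_1-\|e\|_1\ge J(Z). \tag{3}$$

We begin with a deterministic condition for success.

**Theorem 1.** *Let $e$ conform to $s$, and let $\mathcal L$ be a finite set containing $f$. Suppose that $J_\psi\big(A(f-x)/\|f-x\|\big)>0$ for every other $x\in\mathcal L$. Then the $\psi$-tournament on $\mathcal L$ returns $f$.*

*Proof.* Term by term, $\Psi(f,x)\ge J_\psi(A(f-x)/\|f-x\|)$, so $f$ beats every other member. It remains to show that $\Psi(x,x')+\Psi(x',x)\le0$, so that no member beats $f$.

Let $r'=y-Ax'=r+\|x-x'\|Z$. The $i$th terms of the two sums are each $\pm|\psi(Z_i)|$. If $Z_i>0$, the first has the plus sign only when $r_i\ge0$, and the second only when $r_i'\le0$. These cannot both hold, because $r_i'>r_i$. The case $Z_i<0$ is symmetric. ∎

We verify the condition with the following form of Gordon's inequality.

**Lemma 1** ([13]). *Let $S\subseteq\mathbf R^m$ be closed, and let $G\sim N(0,I_m)$ and $H\sim N(0,I_n)$ be independent. Then*
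$$\Pr[Ad\in S\text{ for some unit }d]\le2\Pr[\operatorname{dist}(G,S)\le\|H\|].$$

*Proof.* By exhaustion we may assume that $S$ is compact. Let $X=\min_{d,Z}\max_w\langle w,Ad-Z\rangle$, where $d,w$ are unit vectors and $Z\in S$. Gordon's theorem states that $X+g$, with $g$ independent of $A$, stochastically dominates
$$\min_{d,Z}\max_w\big(\langle w,G-Z\rangle+\langle H,d\rangle\big)=\operatorname{dist}(G,S)-\|H\|.$$
Finally, $\Pr[X=0]\le2\Pr[X+g\le0]$. ∎

**Lemma 2.** *Suppose that $\psi'$ is bounded and Lipschitz, and let $c>\sqrt{E\psi'(g)^2}/E|\psi(g)|$. There exist $C,\eta>0$ such that the following holds when $m\ge Cn$, $n$ is large and $|T^c|\ge c\sqrt{mn}$. With probability at least $1-e^{-\eta n}$, $J_\psi(Ad)>0$ for every unit vector $d$.*

*Proof.* Enlarging $T$ can only decrease $J_\psi$, so assume $|T^c|=\lceil c\sqrt{mn}\rceil$. Let $B$ bound both $|\psi'|$ and the Lipschitz constant of $\psi'$. Taylor's formula on $T$ and the Lipschitz bound on $T^c$ give
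$$J_\psi(Z)\ge J_\psi(G)-\Big(\|\psi'(G)\|+B\sqrt{|T^c|}\Big)\|Z-G\|-\frac B2\|Z-G\|^2,$$
where $\psi'$ acts entrywise.

Fix $\epsilon>0$. The function $J_\psi$ is $B\sqrt m$-Lipschitz, and $EJ_\psi(G)=|T^c|E|\psi(g)|$. By Gaussian concentration, with probability $1-e^{-\Omega(n)}$,
$$J_\psi(G)\ge(cE|\psi(g)|-\epsilon)\sqrt{mn},\quad \|\psi'(G)\|\le\Big(\sqrt{E\psi'(g)^2}+\epsilon\Big)\sqrt m,\quad \|H\|\le(1+\epsilon)\sqrt n.$$
On this event, every $Z$ with $\|Z-G\|\le\|H\|$ satisfies
$$\frac{J_\psi(Z)}{\sqrt{mn}}\ge cE|\psi(g)|-\sqrt{E\psi'(g)^2}-O\big(\epsilon+(n/m)^{1/4}\big).$$
The right side is positive for small $\epsilon$ and large $C$. Apply Lemma 1 to $S=\{J_\psi\le0\}$. ∎

The linear function does not minimize the ratio in Lemma 2, and this gives our first main result.

**Theorem 2.** *For every $c>1/\sqrt{\ln2}$ there exist $C,\eta>0$ and a decoder with the following property. When $m\ge Cn$ and $n$ is large, each pattern with at least $c\sqrt{mn}$ zeros is corrected with probability at least $1-e^{-\eta n}$. If $c>\sqrt{\pi/2}$, the same holds for $l_1$-minimization.*

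*Proof.* The last statement follows from (3) and Lemma 2 with $\psi(t)=t$.

For the first statement, let $M(t)=\int_0^\infty e^{-tu-u^2/2}du$ be the Mills ratio, and let $\psi$ be the odd function with $\psi'(t)=M(|t|)$. On $[0,\infty)$ we have $0<M\le\sqrt{\pi/2}$, $|M'|\le1$ and $M'=tM-1$. Thus Lemma 2 applies, and $t\psi'-\psi''=\operatorname{sgn}t$.

The operator on the left multiplies $h_j$ by $j$. Writing $\operatorname{sgn}=\sum_jb_jh_j$, we obtain $\psi=\sum_jb_jh_j/j$. Since $\sum_jb_j^2t^j=\frac2\pi\arcsin t$,
$$E\psi'(g)^2=E|\psi(g)|=\sum_j\frac{b_j^2}{j}=\frac2\pi\int_0^1\frac{\arcsin t}{t}\,dt=\ln2.$$

The decoder solves every $n\times n$ subsystem of $Ax=y$ and runs the $\psi$-tournament on the solutions. Almost surely all these subsystems are nonsingular, and $|T^c|\ge n$, so $f$ is among the solutions. Lemma 2 and Theorem 1 finish the proof. ∎

This decoder examines $\binom mn$ candidates. We next show that, close to the threshold of (1), polynomially many candidates are enough.

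## III. Recovery Beyond the $l_1$ Threshold in Polynomial Time

Fix $\rho\in(0,1)$, and let $\tau$ and $R_1=R_1(\rho)$ be as in (2). By enlarging $T$ we may assume $|T|=\lfloor\rho m\rfloor$. In this section, *overwhelming probability* means $1-e^{-\Omega(m)}$. We always include the event $\|A\|\le3\sqrt m$.

The decoder has parameters $\Lambda$, $\lambda$ and $\psi$, which depend only on $\rho$. We write $A_P$ for the submatrix of $A$ with rows in $P$.

1. Compute a solution $\hat x$ of (1), and let $r=y-A\hat x$.
2. For all $t'\le t''$ in $\{0,|r_1|,\dots,|r_m|\}$, form the sets $P=\{i:|r_i|\le t'\}$ and $Q=\{i:t'<|r_i|\le t''\}$. Put the following into a list $\mathcal U$, with both signs:
   - the vector $\sum_{i\notin P}\operatorname{sgn}(r_i)a_i$, normalized, if it is nonzero;
   - an orthonormal eigenbasis of $\Lambda A_P^\top A_P+A_Q^\top A_Q$.
3. For each $u\in\mathcal U$, compute a solution, if one exists, of
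$$\min_x\ \|y-Ax\|_1-\lambda m\langle u,x\rangle. \tag{4}$$
4. Run the $\psi$-tournament on $\hat x$ and these solutions.

The work consists of polynomially many linear programs and eigendecompositions.

We first show that, near the threshold, (1) can err in essentially one direction only. Let $\operatorname{soft}(t)=\operatorname{sgn}(t)(|t|-\tau)_+$. Call $Z\in\mathbf R^m$ *$\epsilon$-typical* if the empirical distributions of its entries on $T$ and on $T^c$ are within $2$-Wasserstein distance $\epsilon$ of the laws of $g-\tau$ and $\operatorname{soft}(g)$, respectively. Let
$$N_\delta=\{d:\|d\|=1,\ J(Ad)\le\delta m\}.$$

**Lemma 3.** *For every $\epsilon>0$ there exists $\delta>0$ such that, if $n\le(R_1+\delta)m$, the following hold with overwhelming probability.*

*(a) $Ad$ is $\epsilon$-typical for every $d\in N_\delta$.*

*(b) $J(Ad)\ge-\epsilon m$ for every unit vector $d$.*

*(c) $N_\delta$ has diameter at most $\epsilon$.*

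*Proof.* Let $Z_i^*=G_i-\tau$ on $T$ and $Z_i^*=\operatorname{soft}(G_i)$ on $T^c$. The vector $(G-Z^*)/\tau$ is a subgradient of $J$ at $Z^*$. Hence, for every $Z$,
$$\|G-Z\|^2\ge\|G-Z^*\|^2+\|Z-Z^*\|^2-2\tau\big(J(Z)-J(Z^*)\big). \tag{5}$$

By (2), $J(Z^*)/m$ concentrates at $0$. The quantity $\|G-Z^*\|^2/m$ concentrates at $\rho\tau^2+(1-\rho)E\min(g^2,\tau^2)$. This equals $R_1$, because integration by parts gives
$$\Pr[|g|\le\tau]=E\min(g^2,\tau^2)+\tau E(|g|-\tau)_+.$$
Moreover, $Z^*$ is $\epsilon/2$-typical, since the two Wasserstein distances have vanishing means and are $O(m^{-1/2})$-Lipschitz in $G$. These statements hold, to any fixed accuracy, with overwhelming probability.

If $Z$ is not $\epsilon$-typical, then $\|Z-Z^*\|^2\ge\min(|T|,|T^c|)\epsilon^2/4$. If also $J(Z)\le\delta m$ and $\delta$ is small, then (5) gives $\|G-Z\|^2\ge(R_1+3\delta)m$. On the other hand, $\|H\|^2\le(R_1+2\delta)m$ with overwhelming probability. Lemma 1, applied to the closure of the set of such $Z$, proves (a).

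For the other parts, apply (a) with a much smaller $\epsilon'$, and let $\delta'$ be the resulting constant. An $\epsilon'$-typical $Z$ has $|J(Z)|\le\epsilon'm+O(1)$, which proves (b).

For (c), let $\ell(v)=-(\tau|T|)^{-1}\sum_{i\in T}(Av)_i$. This linear functional has norm at most a constant $C\ge1$, and $|\ell(d)-1|\le\epsilon'/\tau$ on $N_{\delta'}$. Take $\delta\le\delta'/(2C)$ and $d,d'\in N_\delta$. Then $\ell(d+d')\ge2-2\epsilon'/\tau\ge1$, so $\|d+d'\|\ge1/C$. Since $J$ is subadditive, $(d+d')/\|d+d'\|\in N_{\delta'}$. Therefore
$$\|d+d'\|\ge\frac{2-2\epsilon'/\tau}{1+\epsilon'/\tau},$$
and $\|d-d'\|^2=4-\|d+d'\|^2=O(\epsilon')$. ∎

The sets $P$ and $Q$ depend on the magnitudes of the errors, so we need a bound that holds for all of them at once.

**Lemma 4.** *Let $\beta\in(0,1)$ and $\Lambda=64/\beta$. There exists an integer $j$ such that, if $n\le(R_1+\beta/16)m$, the following holds with overwhelming probability. For all disjoint $P,Q$ with $|P|\ge R_1m$ and $|Q|\ge\beta m$, the matrix $\Lambda A_P^\top A_P+A_Q^\top A_Q$ has fewer than $j$ eigenvalues below $\beta m/16$.*

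*Proof.* Fix $P$ and $Q$, and let $S=\{Z:\Lambda\|Z_P\|^2+\|Z_Q\|^2\le\beta m/4\}$. With probability $1-o(1)$,
$$\frac{\operatorname{dist}(G,S)^2}{m}\ge\Big(\sqrt{R_1}-\frac\beta{16}\Big)_+^2+\frac\beta4-o(1)\ge R_1+\frac\beta8-o(1).$$
By Lemma 1, all eigenvalues exceed $\beta m/4$ with probability $1-o(1)$.

We may assume $j\le n$. Let $F$ be the square root of the sum of the $j$ smallest eigenvalues. It is the minimum of $(\Lambda\|A_PU\|_F^2+\|A_QU\|_F^2)^{1/2}$ over $n\times j$ matrices $U$ with orthonormal columns, so it is $\sqrt\Lambda$-Lipschitz in $A$. Its median is at least $\sqrt{j\beta m}/2$.

If $j$ eigenvalues are below $\beta m/16$, then $F\le\sqrt{j\beta m}/4$. By Gaussian concentration, this has probability at most $\exp(-j\beta m/(32\Lambda))$. For a large constant $j$, a union bound over the at most $3^m$ pairs $(P,Q)$ completes the proof. ∎

The next lemma shows that the adversary cannot hide the direction in which (1) errs.

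**Lemma 5.** *There exist $\Lambda,c_0,\epsilon_0,\delta_0>0$, depending only on $\rho$, such that if $n\le(R_1+\delta_0)m$, the following holds with overwhelming probability for all $f$ and all conforming $e$. If $\hat x\ne f$, $d=(f-\hat x)/\|f-\hat x\|$, and $Ad$ is $\epsilon_0$-typical, then some $u\in\mathcal U$ satisfies $\langle u,d\rangle\ge c_0$.*

*Proof.* By scaling, assume $\|f-\hat x\|=1$. Then $r=e+Z$, where $Z=Ad$. We will choose a small constant $t>0$, and then choose $\epsilon_0$ small in terms of $t$. The constants $C$ and $c'$ below do not depend on $t$.

The two limiting laws have Gaussian tails, and they have bounded densities apart from the atom of $\operatorname{soft}(g)$ at $0$. For $v\in\{t,t^2\}$, typicality therefore gives
$$\sum_{i:|Z_i|\le v}|Z_i|\le Cv^2m,\qquad\sum_i(|Z_i|-v^{-1/4})_+^2\le v^2m,\qquad J(Z)\ge-v^2m. \tag{6}$$

Let $S_v=\{i:|r_i|\le v\}$ and $w_v=\sum_{i\notin S_v}\operatorname{sgn}(r_i)a_i$. On $T^c$ we have $r_i=Z_i$. On $T$ we have $Z_i\le r_i$. Hence $\operatorname{sgn}(r_i)Z_i\ge Z_i$ on $T\setminus S_v$, and $Z_i\le v$ on $T\cap S_v$. It follows that
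$$\begin{aligned}\langle w_v,d\rangle&\ge J(Z)-\sum_{i\in T\cap S_v}Z_i-\sum_{i\in T^c\cap S_v}|Z_i|\\&\ge J(Z)+\sum_{i\in S_v}|Z_i|-2\sum_{i:|Z_i|\le v}|Z_i|.\end{aligned}$$

Suppose first that $\langle w_v,d\rangle\ge v^2m$ for one of the two values of $v$. Since $\|w_v\|\le3m$, the vector $w_v/\|w_v\|\in\mathcal U$ has inner product at least $t^4/3$ with $d$.

Otherwise, (6) gives $\sum_{S_v}|Z_i|\le(2C+2)v^2m$ for both values of $v$. We use the inequality $x^2\le2B|x|+4(|x|-B)_+^2$ with $B=v^{-1/4}$. For small $t$, it yields
$$\sum_{i\in S_v}Z_i^2\le v^{3/2}m.$$

Put $P=S_{t^2}$ and $Q=S_t\setminus P$. Counting only indices in $T^c$, typicality and (2) give $|P|\ge R_1m$ and $|Q|\ge c'tm$. Apply Lemma 4 with $\beta=c't$, and let $\delta_0=\beta/16$. For small $t$,
$$d^\top(\Lambda A_P^\top A_P+A_Q^\top A_Q)d\le\Big(\frac{64t^2}{c'}+t^{3/2}\Big)m\le\frac{\beta m}{32}.$$
So at least half of $\|d\|^2$ lies on the eigenvectors with eigenvalue below $\beta m/16$. There are fewer than $j$ of these, and one of them, with a suitable sign, has inner product at least $(2j)^{-1/2}$ with $d$. ∎

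The three lemmas together give the second main result.

**Theorem 3.** *For every $\rho\in(0,1)$ there exist $R_2>R_1(\rho)$, $\eta>0$ and parameters $\Lambda,\lambda,\psi$ with the following property. When $m$ is large and $n\le R_2m$, the decoder above corrects each pattern with at most $\rho m$ nonzero entries with probability at least $1-e^{-\eta m}$.*

*Proof.* We first choose $\psi$. If $\psi$ is $1$-Lipschitz and $Z$ is $\epsilon$-typical, then $J_\psi(Z)/m$ is within $\epsilon+o(1)$ of
$$\int_0^\infty\psi(x)\big[\rho\varphi(x+\tau)-\rho\varphi(x-\tau)+2(1-\rho)\varphi(x+\tau)\big]dx.$$
The bracket is positive on some interval $[0,x_0]$. Let $\psi(x)=\min(x,(x_0-x)_+)$ for $x\ge0$. The integral is then positive.

Take $\Lambda,c_0,\epsilon_0,\delta_0$ from Lemma 5. Choose $\epsilon_1\le\min(\epsilon_0,c_0/2)$ so small that $J_\psi(Z)>0$ for every $\epsilon_1$-typical $Z$. Let $\delta_1$ be given by Lemma 3 for $\epsilon_1$, and put $\lambda=\delta_1/2$. Let $\delta_2$ be given by Lemma 3 for $\epsilon_2=\lambda c_0/4$. Set $R_2=R_1+\min(\delta_0,\delta_1,\delta_2)$, and assume the events in these lemmas.

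By (3), moving from $f$ to $f-v$ increases the objective in (4) by at least
$$J(Av)+\lambda m\langle u,v\rangle. \tag{7}$$
Hence every candidate $x\ne f$ in Step 4, including $\hat x$, satisfies $(f-x)/\|f-x\|\in N_{\delta_1}$. By Lemma 3(a) and Theorem 1, it suffices to show that $f$ is a candidate.

This is clear if $\hat x=f$. Otherwise, Lemmas 5 and 3(c) provide $u\in\mathcal U$ with $\langle u,v\rangle\ge c_0/2$ for all $v\in N_{\delta_1}$. For such $v$, (7) is at least $(\lambda c_0/2-\epsilon_2)m>0$. For any other unit vector $v$, it is at least $(\delta_1-\lambda)m>0$. Since (7) is positively homogeneous in $v$, $f$ is the unique solution of (4) for this $u$. ∎

The proof gives only a small gain $R_2-R_1$. The next section shows that, under a hardness assumption, the relative gain of every efficient decoder must vanish as $\rho\to1$.

## IV. Hardness of Recovery at Low Rate

The constant $\sqrt{\pi/2}$ arises as follows. Although $s$ is independent of $A$, there is a unit vector $z$ with $\langle s,Az\rangle\approx-\sqrt{mn}$. The adversary sends $f=z$ and uses this chance correlation to mask the uncorrupted measurements. Masking one of them uses up about $E|g|=\sqrt{2/\pi}$ of the correlation, on average. We first construct the masks. Here $\delta_y$ denotes the unit mass at $y$.

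**Lemma 6.** *For every $\chi_0>\sqrt{2/\pi}$ there exist $\chi\in(0,\chi_0)$ and finite measures $\nu_y$ on $\mathbf R$, with $\nu_y(\{y\})=0$ for $y\ne0$, that have the following properties.*

*(a) The measure $\delta_y+\nu_y$ is symmetric about $0$ and integrates $x^2-1$ to zero.*

*(b) There are bounded functions $w_\pm$ such that*
$$\int\varphi(y)\,1_{\{\pm(y-x)>0\}}\,\nu_y(dx)\,dy=w_\pm(x)\varphi(x)\,dx.$$
*They satisfy $E[g\,w_\pm(g)]=\mp\chi/2$ and $E[(g^2-1)w_\pm(g)]=0$.*

*Proof.* Fix $\epsilon>0$ and $B>1$. Let $\nu_y=\delta_{-y}+\epsilon\varphi(x)dx+\pi_y$, where $\pi_y$ is defined as follows.

- For $|y|\ge1$, it is uniform on $[-1,1]$ with mass $3(y^2-1)$.
- For $|y|<1$, it is uniform on $\{B\le|x|\le B+1\}$ with mass $2(1-y^2)/(B^2+B-\frac23)$.

In both cases $\int(x^2-1)\,d\pi_y=-2(y^2-1)$, which proves (a).

After averaging over $y$, the first two parts of $\nu_y$ are multiples of $\varphi(x)dx$, and the third has a bounded density with compact support. So $w_\pm$ are bounded.

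By symmetry, $w_-(x)=w_+(-x)$. By (a), $E[(g^2-1)(w_++w_-)(g)]=-E(g^2-1)=0$. The two summands are equal, so both vanish. Finally, $E[g\,w_\pm(g)]=\mp\chi/2$, where
$$\chi=\iint x\operatorname{sgn}(x-y)\,\nu_y(dx)\,\varphi(y)\,dy=\sqrt{\frac2\pi}+\frac\epsilon{\sqrt\pi}+\frac{(2B+1)E(1-g^2)_+}{B^2+B-2/3}.$$
This is below $\chi_0$ for small $\epsilon$ and large $B$. ∎

Fix $0<c<\sqrt{\pi/2}$. Choose $c_1\in(c,\sqrt{\pi/2})$, apply Lemma 6 with $\chi_0=1/c_1$, and choose $\gamma\in(\chi^2c_1^2,1)$. Then choose $\kappa\in(0,\frac14)$ so small that
$$\chi^2c_1^2\le\gamma(1-2\kappa)^2,\qquad4\sqrt\kappa+4\kappa\le\frac{1-\gamma}2. \tag{8}$$
From now on, constants depend only on these choices, and $C$ may change from line to line. We assume $m\ge C_0n$ for a large constant $C_0$. Put
$$\alpha=c_1\sqrt{n/m},\qquad\theta=\chi\alpha,$$
and let $\omega\in(0,1)$ solve $\kappa\omega e^{-\omega^2/2}=4\theta$.

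We define a pair $(Z,Y)$ with values in $\mathbf R\times(\mathbf R\cup\{\pm\infty\})$. Its law, multiplied by $\kappa$, is
$$\begin{aligned}&\alpha\,\varphi(y)\,dy\ (\delta_y+\nu_y)(dx)&&\text{for finite }Y=y,\\&\Big[\frac{\kappa-\alpha}2\mp\frac\kappa8\sin\omega x-\alpha w_\pm(x)\Big]\varphi(x)\,dx&&\text{for }Y=\pm\infty.\end{aligned} \tag{9}$$
The bracket is at least $\kappa/4$ when $C_0$ is large. Adding the pieces of (9), we find
$$\begin{aligned}\kappa\Pr[Z\in dx,\ Y=Z]&=\alpha\varphi(x)\,dx,\\ \kappa\Pr[Z\in dx,\ \operatorname{sgn}(Y-Z)=\pm1]&=\Big[\frac{\kappa-\alpha}2\mp\frac\kappa8\sin\omega x\Big]\varphi(x)\,dx.\end{aligned} \tag{10}$$
In particular, $Z\sim N(0,1)$. Since $E[g\sin\omega g]=\omega e^{-\omega^2/2}$, Lemma 6 and the choice of $\omega$ give
$$E[Z\mid Y]=0,\qquad E[Z^2\mid Y]=1. \tag{11}$$

**The testing problem.** Given $m$ samples $(a_i,Y_i)$ with $a_i\sim N(0,I_n)$, decide between two hypotheses.

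- Under $\mathcal P$, a unit vector $z$ is drawn uniformly. Given $z$, the samples are independent, and $Y_i$ is drawn from the law of $Y$ given $Z=\langle a_i,z\rangle$.
- Under $\mathcal Q$, the samples are independent, and $Y_i$ is a copy of $Y$ that is independent of $a_i$.

This is a Gaussian single-index model in the sense of [20]. Its difficulty is measured by
$$D=n^{3/2}/m^{1/2}.$$

**Proposition 1.** *There exist $c_2,C>0$ with the following property. Let $F$ be a polynomial of degree at most $c_2D$ in $a_1,\dots,a_m$, whose coefficients are square-integrable functions of $Y_1,\dots,Y_m$. Then*
$$|E_{\mathcal P}F-E_{\mathcal Q}F|\le CD^{-1/4}\sqrt{\operatorname{Var}_{\mathcal Q}F}.$$

*Proof.* Let $\zeta_j(Y)=E[h_j(Z)\mid Y]$ and $v_j=E\zeta_j(Y)^2$. By (11), $v_1=v_2=0$.

The nonconstant part of the bracket in (9) has $L^2(\varphi)$ norm $O(\alpha)$. So the labels $\pm\infty$ contribute $O(\alpha^2)$ to $v_j$, uniformly in $j\ge1$. By Lemma 6(a), finite labels contribute nothing when $j$ is odd. When $j$ is even, they contribute at most $E[h_j(Z)^2;\,Y\text{ finite}]=O(\alpha)$, because $\Pr[Y\text{ finite}\mid Z]=O(\alpha)$ uniformly in $Z$. Hence, for $0<x\le\frac12$,
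$$m\sum_{j\ge1}v_jx^j\le C\big(nx^3+\sqrt{mn}\,x^4\big). \tag{12}$$

The Hermite expansion of $F$ shows that $E_{\mathcal P}F-E_{\mathcal Q}F=E_{\mathcal Q}[FL]$, where
$$L=E_z\sum_{1\le j_1+\dots+j_m\le c_2D}\ \prod_i\zeta_{j_i}(Y_i)\,h_{j_i}(\langle a_i,z\rangle).$$
We have $E_{\mathcal Q}L=0$. With $z'$ an independent copy of $z$, and $[x^k]$ denoting a coefficient,
$$E_{\mathcal Q}L^2=\sum_{3\le k\le c_2D}E\langle z,z'\rangle^k\cdot[x^k]\Big(1+\sum_{j\ge3}v_jx^j\Big)^m.$$

The moment is at most $(k/n)^{k/2}$. We bound the coefficient by using (12) at
$$x=\tfrac12\min\big\{(k/n)^{1/3},\,(k/\sqrt{mn})^{1/4}\big\}.$$
Since $k\le D\le n$, the $k$th term is at most
$$\Big(C\max\big\{(k/n)^{1/6},(k/D)^{1/4}\big\}\Big)^k\le\big(C(k/D)^{1/6}\big)^k.$$
For small $c_2$, the sum is $O(D^{-1/2})$. The Cauchy–Schwarz inequality finishes the proof. ∎

Under $\mathcal P$, the samples already form a decoding problem with $f=z$. However, its pattern is correlated with its matrix, so a decoder for fixed patterns need not solve it. We repair this by adding *filler* rows whose signed sum is atypically short. These rows can be generated without knowing $z$.

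Put
$$\mu=\frac\theta{1-2\kappa},\qquad\sigma=\frac{\mu^2}n,\qquad p=\frac{1-2\kappa}{1-\kappa},\qquad\ell_0(x)=1+\tfrac14\sin\omega x.$$
By (8), $\sigma m\le\gamma$. Fix a unit vector $z$ and an integer $K\in[m/2,m]$. We compare two laws for a $K\times n$ matrix $W$. Below, $\mathbf 1$ is an all-ones vector and $\Gamma$ is a standard Gaussian matrix, each of the appropriate size.

- Under the *simulated law* $\mathbb S$, $W=\Sigma^{1/2}\Gamma$, where $\Sigma=I-\sigma p^2\mathbf 1\mathbf 1^\top$. This law does not depend on $z$.
- Under the *ideal law* $\mathbb F$, draw i.i.d. Bernoulli$(p)$ variables $b_1,\dots,b_K$, and let $\varrho$ be the norm of an independent $N(0,I_n)$ vector. The rows with $b_i=1$ form the matrix
$$-\sqrt\sigma\,\varrho\,\mathbf 1z^\top+(I-\sigma\mathbf 1\mathbf 1^\top)^{1/2}\Gamma. \tag{13}$$
The other rows are independent, with density $\ell_0(\langle\cdot,z\rangle)$ relative to $N(0,I_n)$.

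**Lemma 7.** *For large $n$, every event $\mathcal E$ with $\mathbb F(\mathcal E)\ge0.1$ satisfies $\mathbb S(\mathcal E)\ge e^{-C(1+n^2/m)}$.*

*Proof.* Rotate so that $z$ is the first coordinate vector, and let $W_1,\dots,W_n$ be the columns of $W$. Let $\ell_1(x)=e^{-\mu x-\mu^2/2}$. The densities $\ell_1\varphi$ and $\ell_0\varphi$ have means $u_1=-\mu$ and $u_0=\theta/\kappa$. Since $pu_1+(1-p)u_0=0$,
$$u_{b_i}=-(\mu+\theta/\kappa)(b_i-p). \tag{14}$$

*Truncation.* Let $V=K^{-1}\sum_i(b_i-p)$ and $X=K^{-1/2}\mathbf 1^\top W_1$. Under $\mathbb F$, given $b$ and $\varrho$, the variable $X$ has variance at most $1$ and mean
$$K^{-1/2}\Big[\sum_iu_{b_i}-\sqrt\sigma(\varrho-\sqrt n)\sum_ib_i\Big].$$
Thus $E_{\mathbb F}X^2\le C$. For a large constant $C_1$, the event
$$\Omega=\{|\varrho-\sqrt n|\le C_1,\ |V|\le\kappa,\ |X|\le C_1\}$$
therefore has $\mathbb F$-probability at least $0.95$.

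*A bound on the density.* Under $\mathbb F$, given $b$ and $\varrho$, the columns are independent, and $W_2,\dots,W_n$ have law $N(0,\Sigma_b)$, where $\Sigma_b=I-\sigma bb^\top$.

On the rows with $b_i=1$, the law of $W_1$ differs from $N(-\mu\mathbf 1,I)$ only in the direction $\mathbf 1$. Maximizing the ratio of the two one-dimensional densities shows that it is at most $(1-\gamma)^{-1/2}e^{(\varrho-\sqrt n)^2/2}$.

Let $\mathbb S'$ be $\mathbb S$ with the law of $W_1$ replaced by $N(0,I)$, and define
$$L=E_b\Big[1_{\{|V|\le\kappa\}}\prod_{i=1}^K\ell_{b_i}(W_{i1})\prod_{l=2}^n\frac{dN(0,\Sigma_b)}{dN(0,\Sigma)}(W_l)\Big].$$
We have $d\mathbb S'/d\mathbb S\le C$ on $\{|X|\le C_1\}$. Therefore
$$0.05\le\mathbb F(\mathcal E\cap\Omega)\le C\,E_{\mathbb S'}\big[L\,1_{\mathcal E}1_{\{|X|\le C_1\}}\big]\le C\big(E_{\mathbb S'}L^2\big)^{1/2}\,\mathbb S(\mathcal E)^{1/2}. \tag{15}$$

*The second moment.* Let $q=\mathbf 1/\sqrt K$ and $x=(b-p\mathbf 1)/\sqrt K$. Then
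$$\Delta:=I-\Sigma^{-1/2}\Sigma_b\Sigma^{-1/2}=\Sigma^{-1/2}\,[q\ \ x]\,M\,[q\ \ x]^\top\Sigma^{-1/2},\qquad M=\sigma K\begin{pmatrix}0&p\\p&1\end{pmatrix}.$$
If $|V|\le\kappa$, then $\|x\|^2\le4\kappa$. Since $\|\Sigma^{-1}\|\le(1-\gamma)^{-1}$, (8) then gives $\|\Delta\|\le\frac12$.

Let primes refer to an independent copy $b'$ of $b$, and put $U=\langle x,x'\rangle$. Gaussian integration gives
$$E_{\mathbb S'}L^2=E_{b,b'}\Big[1_{\{|V|,|V'|\le\kappa\}}\det(I-\Delta\Delta')^{-(n-1)/2}\prod_iE\big[\ell_{b_i}(g)\ell_{b_i'}(g)\big]\Big].$$

The three possible factors in the product are
$$e^{\mu^2},\qquad1-\tfrac14e^{-\omega^2/2}\sin\omega\mu,\qquad1+\tfrac1{32}\big(1-e^{-2\omega^2}\big).$$
Each equals $1+u_{b_i}u_{b_i'}+O(\theta^4)$. By (14) and $\theta^2=O(n/m)$, the product is at most $\exp(Cn|U|+Cn^2/m)$.

For the determinant, write $\Sigma^{-1}=I+\beta qq^\top$, where $0\le\beta\le\gamma/(1-\gamma)$. Then
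$$\det(I-\Delta\Delta')=\det(I_2-MNMN^\top),\qquad N=\begin{pmatrix}1+\beta&(1+\beta)V'\\(1+\beta)V&U+\beta VV'\end{pmatrix}.$$
This is a polynomial in $(U,V,V')\in[-1,1]^3$ with bounded coefficients. It equals $1$ at the origin, because $M_{11}=0$. It is at least $(3/4)^2$ when $|V|,|V'|\le\kappa$, because $\Delta\Delta'$ then has rank at most $2$ and norm at most $\frac14$. On that event,
$$-\ln\det(I-\Delta\Delta')\le C(|U|+|V|+|V'|).$$

Each of $U,V,V'$ is an average of $K$ independent centered variables in $[-1,1]$. Hölder's inequality and Hoeffding's lemma now give
$$E_{\mathbb S'}L^2\le e^{Cn^2/m}\,Ee^{Cn(|U|+|V|+|V'|)}\le e^{C(1+n^2/m)}.$$
Together with (15), this proves the lemma. ∎

We now give the reduction. Running times count operations on real numbers, including the drawing of Gaussian variables.

**Theorem 4.** *Let $0<c<\sqrt{\pi/2}$. There exist $C_0,C$ such that the following holds when $m\ge C_0n$ and $n$ is large. Suppose that a decoder, possibly randomized, runs in time $t$ and corrects each pattern with at least $c\sqrt{mn}$ zeros with probability at least $3/4$. Then there is a test that runs in time*
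$$e^{C(1+n^2/m)}\big(t+m^{O(1)}\big),$$
*accepts with probability at least $2/3$ under $\mathcal P$, and accepts with probability $0$ under $\mathcal Q$.*

*Proof.* The test first fixes the random choices of the decoder. Independently for each $i$, it keeps the sample $(a_i,Y_i)$ as row $i$ with probability $\kappa$. The other $K$ rows are fillers, and each receives a uniformly random sign $s_i$. The test then repeats the following steps $e^{C(1+n^2/m)}$ times.

1. Draw $W$ from $\mathbb S$. Define the fillers $a_i$ so that the vectors $s_ia_i$ are the rows of $W$.
2. On a kept row, set $y_i=Y_i$ if $Y_i$ is finite, and $y_i=\pm(1+\|a_i\|)$ if $Y_i=\pm\infty$. On a filler, set $y_i=s_i(1+\|a_i\|)$.
3. Run the decoder on $(A,y)$. Accept if its output $x$ satisfies $\langle a_i,x\rangle=Y_i$ on more than $n$ kept rows.

Under $\mathcal Q$, the finite labels have a density and are independent of the samples $a_i$. Almost surely, no $x$ fits $n+1$ of them, so the test never accepts.

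Under $\mathcal P$, define $s_i=\operatorname{sgn}(Y_i-\langle a_i,z\rangle)$ on the kept rows. Then $y-Az$ has sign vector $s$. We compare one repetition with the following ideal experiment.

Independently for each $i$, call row $i$ *aligned* with probability $1-2\kappa$, *free* with probability $2\kappa-\alpha$, and *clean* with probability $\alpha$. Let $s_i=0$ on clean rows, and let $s_i$ be a uniformly random sign on the others. Draw a vector from $N(0,I_n)$ and write it as $\varrho z$ with $\|z\|=1$. Let the free and clean rows be independent $N(0,I_n)$ vectors. On the aligned rows, let the vectors $s_ia_i$ form the matrix (13).

The columns of (13) are now independent centered Gaussian vectors with covariance
$$\sigma\mathbf 1\mathbf 1^\top+(I-\sigma\mathbf 1\mathbf 1^\top)=I.$$
So, in the ideal experiment, $A$ has i.i.d. $N(0,1)$ entries and is independent of $s$.

Next, declare every aligned row a filler. Independently declare each free row a filler with probability
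$$\frac{\kappa\,\ell_0(s_i\langle a_i,z\rangle)}{2\kappa-\alpha},$$
which is at most $1$ when $C_0$ is large. The remaining rows are kept. Given $z$, the probability that row $i$ is kept with $s_i=\pm1$ and $\langle a_i,z\rangle\in dx$ is
$$\tfrac12\big(2\kappa-\alpha-\kappa\ell_0(\pm x)\big)\varphi(x)\,dx.$$
For $s_i=0$ it is $\alpha\varphi(x)dx$. These are the expressions in (10). On each kept row, draw $Y_i$ from the law of $Y$ given $Z=\langle a_i,z\rangle$ and $\operatorname{sgn}(Y-Z)=s_i$. Finally, form $y$ as in Step 2.

Let $\mathcal X$ consist of $z$, $s$, the positions of the fillers, the kept rows with their labels, and the random choices of the decoder. By the preceding calculation, $\mathcal X$ has the same law in the ideal experiment and in the test under $\mathcal P$. Given $\mathcal X$, the matrix of signed fillers has law $\mathbb F$ in the ideal experiment. In each repetition of the test it has law $\mathbb S$.

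With probability $1-o(1)$, we have $K\ge m/2$ and $s$ has at least $c\sqrt{mn}>n$ zeros. In the ideal experiment $A$ is independent of $s$, so the decoder returns $z$ with probability at least $3/4-o(1)$. Since $(0.75-0.1)/0.9>0.72$, the following hold together with probability at least $0.7$ over $\mathcal X$:

- $K\ge m/2$;
- $s$ has more than $n$ zeros;
- given $\mathcal X$, the decoder returns $z$ with $\mathbb F$-probability at least $0.1$.

For such $\mathcal X$, Lemma 7 shows that each repetition returns $z$, and hence accepts, with probability at least $e^{-C'(1+n^2/m)}$ for a constant $C'$. The repetitions are independent given $\mathcal X$. If $C$ is large enough, one of them accepts with probability at least $0.99$, and $0.7\cdot0.99>2/3$. ∎

The low-degree heuristic [21], [22] predicts that a testing problem that defeats polynomials of degree $\Omega(D)$ needs time exponential in $D$. We assume this only for the problem above.

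**Conjecture 1.** *Fix the constants that define the testing problem, and let $\xi>0$. There exists $c_*>0$ such that the following holds when $n$ is large and $C_0n\le m\le n^{3-\xi}$. No test that runs in time $e^{c_*D}$ accepts with probability at least $2/3$ under $\mathcal P$ and at most $1/3$ under $\mathcal Q$.*

The heuristic has known exceptions, notably lattice algorithms for noiseless problems [23]. In our problem, the law of $Z$ given any label has an absolutely continuous part of mass bounded below, and those algorithms are not known to tolerate such noise.

**Corollary 1.** *Assume Conjecture 1, and let $0<c<\sqrt{\pi/2}$ and $\xi>0$. There exists $C$ such that the following holds when $n$ is large and $Cn\le m\le n^{3-\xi}$. No decoder that runs in time $e^{c_*D/2}$ corrects each pattern with at least $c\sqrt{mn}$ zeros with probability at least $3/4$. In particular, no polynomial-time decoder does.*

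*Proof.* We have $n^2/m=D\sqrt{n/m}$ and $D\ge n^{\xi/2}$. When $m/n$ and $n$ are large, the test of Theorem 4 therefore runs in time at most $e^{c_*D}$. ∎

When $n^2\le m\le n^{3-\xi}$, the reduction calls the decoder only a constant number of times. In that range, the conclusion about polynomial-time decoders needs only the assumption that the testing problem has no polynomial-time algorithm. The errors used in the reduction are nonzero on the whole support of $s$, so the lower bound does not rely on our allowing zero magnitudes.

We remark that Corollary 1 is sharp, since by Theorem 2 $l_1$-minimization attains every $c>\sqrt{\pi/2}$. Thus, under Conjecture 1, the largest fraction of errors with fixed support and signs that can be corrected in polynomial time at rate $R\to0$ is
$$1-(1+o(1))\sqrt{\pi R/2},$$
whereas exhaustive search corrects at least $1-(1+o(1))\sqrt{R/\ln2}$. We have not determined the best constant for decoders with unbounded running time, or the exact polynomial-time threshold at a fixed rate.

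## References

[1] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, 2005.

[2] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," in *Proc. STOC*, 2007.

[3] M. Wang, W. Xu, and A. Tang, "The limits of error correction with $l_p$ decoding," arXiv:1006.0277, 2010.

[4] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$," *IEEE Trans. Inf. Theory*, vol. 57, no. 11, 2011.

[5] D. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension," *Discrete Comput. Geom.*, vol. 35, 2006.

[6] M. Stojnic, "Various thresholds for $\ell_1$-optimization in compressed sensing," arXiv:0907.3666, 2009; and "Upper-bounding $\ell_1$-optimization weak thresholds," arXiv:1303.7289, 2013.

[7] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

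[8] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, "Does $\ell_p$-minimization outperform $\ell_1$-minimization?" arXiv:1501.03704, 2015.

[10] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[11] I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, and A. Pensia, "Information-computation tradeoffs for noiseless linear regression with oblivious contamination," preprint, 2025.

[12] I. Diakonikolas, C. Gao, D. Kane, A. Pensia, and D. Xie, "Robust regression with adaptive contamination in response: Optimal rates and computational barriers," arXiv:2604.04228, 2026.

[13] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbf R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

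[14] L. Miolane and A. Montanari, "The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning," *Ann. Statist.*, vol. 49, 2021.

[15] P. Rousseeuw and M. Hubert, "Regression depth," *J. Amer. Statist. Assoc.*, vol. 94, 1999.

[16] G. Lugosi and S. Mendelson, "Risk minimization by median-of-means tournaments," *J. Eur. Math. Soc.*, vol. 22, 2020.

[17] P. Chen, A. Fannjiang, and G.-R. Liu, "Phase retrieval by linear algebra," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[18] X. Zhang, W. Cui, and Y. Liu, "Compressed sensing with prior information via maximizing correlation," in *Proc. ISIT*, 2017.

[19] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

[20] A. Damian, L. Pillaud-Vivien, J. Lee, and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," arXiv:2403.05529, 2024.

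[21] S. Hopkins, *Statistical Inference and the Sum of Squares Method*, Ph.D. thesis, Cornell University, 2018.

[22] D. Kunisky, A. Wein, and A. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[23] I. Zadik, M. J. Song, A. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," in *Proc. COLT*, 2022.
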